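# A Jacobian-free method with Krylov convergence rates and the cost of nonlinearity in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jacobian-free method is developed for nonlinear equations in Hilbert space. It uses one function value per step and at most one inverse operator in the entire run. The analysis is local, in exact arithmetic, at a regular zero with a quadratic Taylor remainder. Whenever some polynomial iteration contracts the linearized equation, the method is shown to coincide with GMRES for a compactly perturbed linear operator on a larger space. Suppose that the preconditioned derivative differs from the identity by a compact operator with singular values $O(\sigma_j)$. Under an explicit growth condition, which covers algebraic, geometric and factorial decay, accuracy $\varepsilon$ is reached with $(1+o(1))\min\{n:\sigma_1\cdots\sigma_n\le\varepsilon\}$ evaluations, uniformly in the dimension. In infinite dimension no deterministic method can guarantee an asymptotically smaller count, even for linear equations. If $\sigma_j$ decays at least algebraically, the growth condition is also necessary for any deterministic method to match the linear count.

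**Keywords:** Jacobian-free method, Anderson acceleration, GMRES, singular values, computational efficiency.

## 1 Introduction

For a system $F(t)=0$ in $\mathbb R^m$, the Traub–Steffensen method [20] replaces the Jacobian in Newton's iteration by a divided difference matrix:
$$t_{k+1}=t_k-[t_k+\beta F(t_k),t_k;F]^{-1}F(t_k).$$
Forming and factoring this matrix dominate the cost, and multi-step methods are designed to reuse it. Sharma, Singh and Kumar [17] proposed a scheme with a single divided difference, a single inverse and the equivalent of $m+5$ evaluations of $F$ per iteration.[^1]

[^1]: The order stated in [17] is five. This does not hold for every system. For $F(x,y)=(x+y^2,\,y+x^2)$, one step of their scheme maps $(x,y)$ to $4(y^3-x^3)(x,-y)$ plus terms of degree at least five. Our comparison nevertheless credits the scheme with order five.

Their applications are discretized integral and differential equations. For such problems $m$ reflects only the mesh, yet the efficiency of the scheme tends to zero as the mesh is refined. This raises a basic question. If one operator $J$ is inverted once, how many evaluations of $G=J^{-1}F$ are needed to solve the equation, independently of $m$? The choice $J=I$ is allowed.

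Let $H$ be a real Hilbert space. Throughout, $G(t^*)=0$, and $A$ is a bounded invertible operator such that
$$\|G(t)-A(t-t^*)\|\le L\|t-t^*\|^2\quad(\|t-t^*\|\le\varrho),\qquad \|A^{-1}\|\le M,\tag{1.1}$$
where $L,\varrho>0$ and $M\ge1$. Put $B=I-A$. In the applications just mentioned $B$ is compact, and its singular values satisfy
$$s_j(B)\le\kappa\sigma_j,\qquad \tfrac12\ge\sigma_1\ge\sigma_2\ge\cdots>0,\qquad\sigma_j\to0,\tag{1.2}$$
with $\kappa$ and $\sigma_j$ independent of the mesh. For a linear equation, the GMRES residual is then at most a constant times $C^n\sigma_1\cdots\sigma_n$ (Moret [12]; see also Nevanlinna [14]). The cost of accuracy $\varepsilon$ is therefore governed by
$$n_\sigma(\varepsilon)=\min\{n:\sigma_1\cdots\sigma_n\le\varepsilon\}.$$

We recall three approaches to the nonlinear equation.

Broyden's method converges superlinearly in Hilbert space when the initial discrepancy is compact (Griewank [8]). The explicit estimates of Lin, Ye and Zhang [11] have the form $(C/\sqrt n)^n$ and do not reflect faster decay of $\sigma_j$.

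Newton–Krylov methods [10] start a new linear solve at each Newton step. Summing the GMRES bounds over steps that square the error gives about $\sum_{i\ge1}n_\sigma(\varepsilon^{2^{-i}})$ evaluations. This has the correct leading term for algebraic decay, but is $1+\sqrt2$ times larger for geometric decay.

Anderson acceleration [1] takes
$$t_{n+1}=\sum_{i\le n}\gamma_i\,(t_i-G(t_i)),\qquad \sum_i\gamma_i=1,$$
with $\gamma$ minimizing $\|\sum\gamma_iG(t_i)\|$. On linear problems it is equivalent to GMRES unless the latter stagnates (Walker and Ni [21]). For nonlinear contractions, Toth and Kelley [19] obtain the rate of the plain iteration when the coefficients stay bounded, and Evans et al. [6] bound each step by an a posteriori gain. Chupin et al. [4] obtain superlinear convergence in finite dimension by restarting or adapting the depth. Weighted and regularized variants appear in Johnson [9] and in Scieur, d'Aspremont and Bach [16].

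Our purpose is to decide when a nonlinear equation costs no more evaluations than a linear one. Write $a_j=\ln(1/\sigma_j)$ and $S(x)=\sum_{j\le x}a_j$. The deciding condition is
$$a_n=o\big(S(\theta n)\big)\quad\text{for every }\theta>0.\tag{1.3}$$
It holds whenever $a_{2j}=O(a_j)$, and hence for algebraic, geometric and factorial decay. Under (1.1)–(1.3), a variant of Anderson acceleration, started near $t^*$, needs at most $(1+o(1))n_\sigma(\varepsilon)$ evaluations. It uses no knowledge of $L$, $M$ or $\sigma_j$. In infinite dimension this count is asymptotically optimal among deterministic methods. If (1.3) fails and $\sigma_j=O(j^{-\alpha})$ for some $\alpha>0$, no deterministic method attains it for all $G$.

The main tool is an exact representation of the nonlinear iteration as a linear Krylov process. The idea of absorbing perturbations into an enlarged or modified linear problem comes from Greenbaum's analysis of rounding errors [7] and from inexact Krylov theory [18].

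The method and this representation are given in Section 2. Section 3 establishes the upper and lower bounds on the cost. Applications follow in Section 4 and conclusions in Section 5.

## 2 Development of method

Let $X=H\oplus\ell^2$, and let $f_0,f_1,\dots$ be the standard basis of $\ell^2$. Define the increasing function $h(s)=s\ln(e+1/s)$. To each evaluated point $t_i$ attach
$$g_i=G(t_i),\qquad \delta_i=\|g_i\|\,h(\|g_i\|),\qquad \hat g_i=(g_i,\delta_if_i)\in X.$$
The extra coordinate slightly exceeds, in order of magnitude, the Taylor remainder at $t_i$.

The iteration stops if $g_i=0$. We assume that this does not occur; otherwise the same proofs apply to the finitely many iterates. The vectors $\hat g_i$ are then linearly independent.

Let $\mathcal A_n$ be the affine hull of $\hat g_0,\dots,\hat g_n$, and let $W_n$ be its direction space. Let $v_n$ be the shortest vector in $\mathcal A_n$, and put $\nu_n=\|v_n\|>0$. For $n\ge1$, choose the unit vector $w_n\in W_n$ orthogonal to $W_{n-1}$, with its sign such that $c_n=\langle v_{n-1},w_n\rangle\ge0$. Then
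$$v_n=v_{n-1}-c_nw_n,\qquad \nu_{n-1}^2=\nu_n^2+c_n^2.$$
Starting from $t_0$ and $y_0=\hat g_0$, the method is
$$y_n=v_n-\frac{\nu_n^2}{\nu_{n-1}}\,w_n\ \ (n\ge1),\qquad y_n=\sum_{i\le n}\gamma_i^{(n)}\hat g_i,\qquad t_{n+1}=\sum_{i\le n}\gamma^{(n)}_i(t_i-g_i).\tag{2.1}$$
The middle equation defines the coefficients, whose sum is one. Note that $\|y_n\|\le\sqrt2\,\nu_n$. Each step requires one evaluation of $G$ and one Gram–Schmidt step. The correction along $w_n$ prevents breakdown when $\nu_n$ stagnates.

### 2.1 Exact linearization

For a bounded operator $T$, let $s_j(T)=\inf\{\|T-T_1\|:\operatorname{rank}T_1<j\}$. These are the singular values when $T$ is compact. Let $\mathcal P_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(1)=1$. The first lemma is a form of Moret's estimate [12].

**Lemma 1.** *If $\|(I-T)^{-1}\|\le M'$, then for every vector $v$,*
$$\min_{p\in\mathcal P_n}\|p(T)v\|\le (M')^n s_1(T)\cdots s_n(T)\,\|v\|.$$

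*Proof.* If $v,\dots,T^nv$ are dependent, the minimal polynomial of $v$ does not vanish at $1$, since $I-T$ is injective. The minimum is then zero.

Otherwise, write $\operatorname{vol}$ for the square root of the Gram determinant, and put $V=\operatorname{vol}(v,\dots,T^{n-1}v)$. The minimum is the distance from $v$ to the span of $(I-T)T^jv$, $j<n$. It therefore equals
$$\frac{\operatorname{vol}(v,Tv,\dots,T^nv)}{\operatorname{vol}((I-T)v,\dots,(I-T)T^{n-1}v)}.$$
The numerator is at most $\|v\|\,s_1(T)\cdots s_n(T)V$. The denominator is at least $(M')^{-n}V$. ∎

The optimal reduction factor of the linearized equation [14] is
$$\eta(B)=\lim_{n\to\infty}\Big(\inf_{p\in\mathcal P_n}\|p(B)\|\Big)^{1/n}.$$
The limit exists by submultiplicativity. Put $T_0=B\oplus0$ on $X$.

**Lemma 2.** *Assume (1.1), and either $\eta(B)<1$ or (1.2). There are an integer $d\ge1$ and $\zeta\in(0,1/(4M)]$ such that*
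$$\min_{p\in\mathcal P_d}\|p(T)v\|\le\tfrac12\|v\|\quad\text{whenever }\|T-T_0\|\le\zeta,\ v\in X.$$
*Under (1.2), they depend only on $M$, $\kappa$ and $(\sigma_j)$.*

*Proof.* If $\eta(B)<1$, choose $q$ with $q(1)=1$ and $\|q(B)\|<1$. For large $k$, the polynomial $p(z)=zq(z)^k$ satisfies $\|p(T_0)\|\le1/4$. Continuity in $T$ gives $\zeta$.

Under (1.2), take $\zeta=1/(8M)$. Then $\|(I-T)^{-1}\|\le2M$ and $s_j(T)\le\kappa\sigma_j+\zeta$. The factors $2M(\kappa\sigma_j+\zeta)$ tend to $1/4$, so Lemma 1 gives $d$. ∎

In the upper bounds below, $C$ denotes constants depending only on $L,M,\varrho,\|B\|,d,\zeta$ and, under (1.2), on $\kappa$ and $(\sigma_j)$. The same applies to the meaning of "sufficiently close". Under (1.2), everything is thus independent of the dimension.

**Theorem 1.** *Assume (1.1), and either $\eta(B)<1$ or (1.2). If $t_0$ is sufficiently close to $t^*$, then (2.1) is well defined and*
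$$\nu_{n+d}\le\tfrac12\nu_n,\qquad \|t_{n+1}-t^*\|\le C\nu_n.\tag{2.2}$$
*Moreover, there is a linear operator $T$ on $X$, with $T-T_0$ compact and $\|T-T_0\|\le\zeta$, such that*
$$\mathcal A_n=\{p(T)\hat g_0:p\in\mathcal P_n\}\quad\text{for all }n.\tag{2.3}$$
*Thus $v_n$ is exactly the $n$-th GMRES residual for $I-T$ with initial residual $\hat g_0$.*

*Proof.* Put $x_i=t_i-t^*$ and $r_i=g_i-Ax_i$. If $\|x_i\|\le\varrho'=\min\{\varrho,1/(2ML)\}$, then $\|r_i\|\le\|Ax_i\|/2$. Hence
$$\|x_i\|\le2M\|g_i\|,\qquad\|g_i\|\le\tfrac32\|Ax_i\|,\qquad\|r_i\|\le4LM^2\|g_i\|^2.\tag{2.4}$$
With $C_1=3(1+\|B\|)$, we prove by induction on $n$ that
$$\|x_i\|\le\varrho'\ \ (i\le n),\qquad \|g_i\|\le C_1\nu_{i-1}\ \ (1\le i\le n),\qquad\nu_{k+d}\le\tfrac12\nu_k\ \ (k+d\le n).\tag{2.5}$$
The case $n=0$ is clear. Assume (2.5). All smallness conditions imposed on $\nu_0$ below are independent of $n$, and $\nu_0\to0$ as $t_0\to t^*$.

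*Step 1: the old remainders.* Define $R_n$ on $X$ by
$$R_n(g,z)=\Big(-\sum_{i\le n}z_i\,\frac{r_i}{\delta_i},\,0\Big).$$
By (2.5), $\|g_i\|\le C2^{-i/d}\nu_0$. The squared Hilbert–Schmidt norm of $R_n$ is therefore at most
$$\sum_{i\ge0}\frac{(4LM^2)^2}{\ln^2\!\big(e+2^{i/d}/(C\nu_0)\big)}.$$
This series tends to zero with $\nu_0$, so we may assume that it is at most $(\zeta/2)^2$.

Since the coefficients in (2.1) sum to one, $Ax_{k+1}=\sum_i\gamma_i^{(k)}(Bg_i-r_i)$. Equivalently,
$$(Ax_{k+1},0)=(T_0+R_n)y_k\qquad(k\le n).\tag{2.6}$$
In particular, $\|Ax_{n+1}\|\le\sqrt2(1+\|B\|)\nu_n$. For small $\nu_0$ this gives $\|x_{n+1}\|\le\varrho'$, and then (2.4) gives $\|g_{n+1}\|\le C_1\nu_n$.

*Step 2: the basis $y_0,\dots,y_n$.* Put $\beta_k=c_k+\nu_k^2/\nu_{k-1}$. Since $c_k\ge c_k^2/\nu_{k-1}$, we have $\beta_k\ge\nu_{k-1}$. Also,
$$w_k=\frac{v_{k-1}-y_k}{\beta_k},\qquad v_k=\lambda_kv_{k-1}+(1-\lambda_k)y_k,\qquad 0\le\lambda_k=1-\frac{c_k}{\beta_k}\le\Big(\frac{\nu_k}{\nu_{k-1}}\Big)^2.$$
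The vector $w_k$ is not in the span of $\hat g_0,\dots,\hat g_{k-1}$. It follows that $y_0,\dots,y_k$ are linearly independent and have affine hull $\mathcal A_k$.

Let $\psi_i$ be the coordinate functional of $y_i$ on $Y_n=\operatorname{span}(y_0,\dots,y_n)$. It vanishes at $v_k$ and $w_k$ for $k<i$. The displayed relations give
$$|\psi_i(v_k)|\le\frac{\nu_k^2}{\nu_i^2}\ \ (k\ge i),\qquad|\psi_i(w_i)|\le\frac1{\nu_i}\ \ (i\ge1),\qquad|\psi_i(w_k)|\le\frac{\nu_{k-1}}{\nu_i^2}\ \ (k>i).$$
The vectors $w_1,\dots,w_n,v_n/\nu_n$ form an orthonormal basis of $Y_n$. Therefore, by (2.5),
$$\|\psi_i\|^2\le\nu_i^{-2}+\nu_i^{-4}\sum_{k=i}^n\nu_k^2\le\Big(1+\frac{4d}3\Big)\nu_i^{-2}.\tag{2.7}$$
Extend $\psi_i$ by zero on $Y_n^\perp$.

*Step 3: the new remainders.* Put $\phi_i=(r_i,\delta_if_i)$. By (2.4) and Step 1,
$$\|\phi_{i+1}\|\le C\delta_{i+1}\le C\nu_ih(\nu_i)\qquad(i\le n).$$
Since $h(2^{-l}s)\le(1+l)2^{-l}h(s)$, relations (2.5) and (2.7) yield
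$$\sum_{i=k}^n\|\phi_{i+1}\|\,\|\psi_i\|\le Ch(\nu_k).\tag{2.8}$$
For small $\nu_0$, the sum with $k=0$ is at most $\zeta/2$. Hence
$$T^{(n)}=T_0+R_n+\sum_{i\le n}\psi_i(\cdot)\,\phi_{i+1}$$
is within $\zeta$ of $T_0$. By (2.6), $T^{(n)}y_k=\hat g_{k+1}$ for every $k\le n$.

*Step 4: closing the induction.* For $k\le n$, the set $\mathcal A_{k+1}$ is the affine hull of $\hat g_0$ and $T^{(n)}\mathcal A_k$. By induction on $k$, identity (2.3) holds with $T^{(n)}$ for all indices up to $n+1$. If $k=n+1-d\ge0$, then $p(T^{(n)})v_k\in\mathcal A_{n+1}$ for all $p\in\mathcal P_d$. Lemma 2 gives $\nu_{n+1}\le\nu_k/2$. This proves (2.5) for $n+1$, and (2.2) follows.

Finally, by (2.7), each $\psi_i$ extends boundedly to the closure of $\bigcup_nY_n$. Set it to zero on the orthogonal complement. The operators $R_n$ converge in Hilbert–Schmidt norm to an operator $R$. Put
$$T=T_0+R+\sum_{i\ge0}\psi_i(\cdot)\,\phi_{i+1}.\tag{2.9}$$
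Estimate (2.8) holds with $n=\infty$. Thus $T-T_0$ is compact, has norm at most $\zeta$, and $Ty_k=\hat g_{k+1}$ for all $k$. Identity (2.3) follows as in Step 4. ∎The first consequence needs no compactness.

**Theorem 2.** *Assume (1.1) and $\eta(B)<1$. If $t_0$ is sufficiently close to $t^*$, then*
$$\limsup_{n\to\infty}\|t_n-t^*\|^{1/n}\le\eta(B).$$

*Proof.* For $i\le n$ we have $\langle v_n/\nu_n,\hat g_i\rangle=\nu_n$, which tends to zero. The unit vectors $v_n/\nu_n$ lie in the closed span of the $\hat g_i$, so they converge weakly to zero.

Let $p\in\mathcal P_k$ with $p(0)=0$. The operator $p(T)-p(T_0)$ is compact, and $\nu_{n+k}\le\|p(T)v_n\|$. Consequently,
$$\limsup_{n\to\infty}\nu_{n+k}/\nu_n\le\|p(B)\|.$$
Take $p(z)=zq(z)$, minimize over $q\in\mathcal P_{k-1}$, take $k$-th roots and let $k\to\infty$. ∎

For example, if $A$ is self-adjoint with spectrum in $[a,b]\subset(0,\infty)$, the convergence factor is at most the Chebyshev factor $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.

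## 3 Computational efficiency

Let $N(\varepsilon)$ be the least $n$ with $\|t_n-t^*\|\le\varepsilon$. The point $t_n$ is formed from $n$ function values, so $N(\varepsilon)$ is the evaluation cost.

### 3.1 Cost of the method

**Theorem 3.** *Assume (1.1) and (1.2), and let $t_0$ be sufficiently close to $t^*$.*

*(a) If $a_j=O(\sqrt j)$, then $\|t_n-t^*\|\le C^n\sigma_1\cdots\sigma_n$ for $n\ge1$.*

*(b) If (1.3) holds, then $N(\varepsilon)\le(1+o(1))\,n_\sigma(\varepsilon)$ as $\varepsilon\to0$.*

*Both bounds are uniform over $H$, $G$ and $t_0$ for fixed $L,M,\varrho,\kappa$ and $(\sigma_j)$.*

*Proof.* We first show that
$$\nu_n\le C^n\prod_{j=1}^{n-2k-1}\big(\sigma_j+\nu_k^{1/3}\big)\qquad(n\ge2k+1).\tag{3.1}$$
Put $\omega=h(\nu_k)^{1/2}\le1$. Let $D$ be the identity on $H\oplus\operatorname{span}(f_0,\dots,f_k)$ and multiplication by $\omega^{-1}$ on the orthogonal complement. Then $D\hat g_0=\hat g_0$, $\|D^{-1}\|\le1$, and $D$ commutes with $T_0$. By (2.9),
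$$T'=DTD^{-1}=T_0+RD^{-1}+\sum_{i\ge0}\psi_i(D^{-1}\cdot)\,D\phi_{i+1}.$$

The operator $RD^{-1}$ is the sum of an operator of rank at most $k+1$ and one of norm at most $\omega$. In the series, the terms with $i<k$ have total rank at most $k$ and total norm at most $\zeta/2$. By (2.8), the remaining terms have total norm at most $Ch(\nu_k)/\omega=C\omega$. Therefore
$$s_{j+2k+1}(T')\le\kappa\sigma_j+C\omega,\qquad\|T'-T_0\|\le\zeta+C\omega\le\frac1{2M},$$
provided $\nu_0$ is small. In particular, $\|(I-T')^{-1}\|\le2M$. Since
$$\|p(T)\hat g_0\|=\|D^{-1}p(T')\hat g_0\|\le\|p(T')\hat g_0\|$$
and $\omega\le C\nu_k^{1/3}$, Lemma 1 proves (3.1).

Put $u_n=\ln(1/\nu_n)$. We may assume $\nu_0\le1/2$, so that $u_n\ge n/(2d)$ by (2.2). As $a_j\le a_n$ for $j\le n$, estimate (3.1) gives a constant $C_2$ with
$$u_n\ge\min\Big\{1,\frac{u_k}{3a_n}\Big\}\,S(n-2k-1)-C_2n.\tag{3.2}$$

(a) Take $k=\lceil6da_n\rceil$. For large $n$,
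$$u_n\ge S(n)-(2k+1)a_n-C_2n\ge S(n)-Cn.$$
The assertion follows from (2.2), since $a_{n+1}=O(n)$. Small values of $n$ are absorbed into the constant.

(b) Put $\lambda=1/(1+2dC_2)$. Using $n\le2du_n$ in (3.2), we obtain
$$u_n\ge\lambda\min\Big\{1,\frac{u_k}{3a_n}\Big\}\,S(n-2k-1).\tag{3.3}$$
By (1.3), choose $n_1\ge16$ such that $\lambda S(\lfloor n/8\rfloor/2)\ge3a_n$ for $n\ge n_1$. Then choose $c\in(0,\lambda]$ such that $n/(2d)\ge cS(n/2)$ for $n<n_1$.

We claim that $u_n\ge cS(n/2)$ for every $n$. This holds for $n<n_1$. For $n\ge n_1$, put $k=\lfloor n/8\rfloor$. By induction, $u_k\ge cS(k/2)\ge3ca_n/\lambda$, and (3.3) proves the claim.

Now fix $\theta\in(0,1)$ and take $k=\lfloor\theta n/8\rfloor$. The claim and (1.3) imply $u_k\ge3a_n$ for large $n$. Since $a_j\to\infty$, inequality (3.2) gives
$$u_n\ge S(n-2k-1)-C_2n\ge S((1-\theta)n)+n$$
for large $n$. By (2.2), $N(\varepsilon)\le n_\sigma(\varepsilon)/(1-\theta)+O(1)$. As $\theta$ is arbitrary, the proof is complete. ∎

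In a fixed finite dimension, the same iteration has the order of the classical $(m+1)$-point secant method [15]. It needs neither a general position hypothesis nor an initial Jacobian.

**Theorem 4.** *Assume (1.1), and suppose that $G(t)-t$ takes its values in an affine subspace of dimension $m\ge1$, as it does when $H=\mathbb R^m$. If $t_0$ is sufficiently close to $t^*$, the R-order of (2.1) is at least the root $\tau_m>1$ of $\tau^{m+1}=\tau^m+1$.*

*Proof.* The range of $B$ and all the $r_i$ lie in the direction space of this affine subspace. Thus Theorem 1 applies, and the $H$-component of (2.9) has rank at most $m$. Applying (2.8) to the $\ell^2$-component gives $s_{m+k+1}(T)\le Ch(\nu_k)$. By Lemma 1,
$$\nu_n\le C^n\prod_{k=0}^{n-m-1}h(\nu_k).$$
Since $u_k=\ln(1/\nu_k)\ge k/(2d)$, it follows that
$$u_n\ge(1-o(1))\sum_{k=0}^{n-m-1}u_k.$$
If $1<\tau<\tau_m$, then $\tau^{-n}\sum_{k=0}^{n-m-1}\tau^k$ tends to $1/(\tau^m(\tau-1))>1$. Induction now gives $u_n\ge c\tau^n$ for some $c>0$, and (2.2) completes the proof. ∎

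Over the $m+5$ evaluations used in one iteration of [17], the resulting order is
$$\tau_m^{m+5}=\frac{\tau_m^5}{\tau_m-1}\ge\frac{5^5}{4^4}>12$$
for every $m$. It tends to infinity with $m$.

### 3.2 Lower bounds

A *deterministic method* starts from $t_0=0$ and chooses $t_n$ as an arbitrary function of $G(t_0),\dots,G(t_{n-1})$. It may know $(\sigma_j)$, and its memory and arithmetic are unrestricted. An output that is not evaluated is regarded as the last point of the sequence.

By Lemma 1, GMRES solves affine equations satisfying (1.1) and (1.2) at cost at most $(1+o(1))n_\sigma(\varepsilon)$, for every sequence $(\sigma_j)$. Part (a) below shows that this count cannot be reduced. Its proof is the classical adversary argument [3, 13], applied to a weighted shift.

Part (b) shows when nonlinearity must cost more. It uses perturbations that vanish at the evaluated points, a device familiar from scalar order bounds [2, 5].

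**Theorem 5.** *Let $H$ be infinite-dimensional, let $(\sigma_j)$ be as in (1.2), and let $r>0$. Consider the maps $G:H\to H$ whose derivative is $1$-Lipschitz, which satisfy $s_j(I-G'(t))\le\sigma_j$ for all $j$ and $t$, and whose zero satisfies $\|t^*\|\le r$. Fix any deterministic method.*

*(a) For some affine $G$ in this class, $\|t_n-t^*\|\ge\frac r2\sigma_1\cdots\sigma_n$ for all $n$. In particular, $N(\varepsilon)\ge n_\sigma(\varepsilon)-O(1)$.*

*(b) Suppose that $\sigma_j=O(j^{-\alpha})$ for some $\alpha>0$ and that (1.3) fails. Then for some $G$ in this class,*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{n_\sigma(\varepsilon)}\ge1+\theta_0,$$
*where $\theta_0>0$ does not depend on the method.*

These maps satisfy (1.1) and (1.2) with $L=1/2$, $M=2$ and $\kappa=1$.

*Proof.* (a) When $t_n$ is requested, choose a unit vector $q_{n+1}$ orthogonal to $t_0,\dots,t_n$ and $q_1,\dots,q_n$. Return
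$$t_n-\tfrac r2q_1-\sum_{j\le n}\sigma_j\langle t_n,q_j\rangle q_{j+1}.$$
All answers agree with $G(t)=t-\frac r2q_1-Bt$, where $B=\sum_{j\ge1}\sigma_j\langle\cdot,q_j\rangle q_{j+1}$. Its zero is
$$t^*=\frac r2\sum_{n\ge0}\sigma_1\cdots\sigma_n\,q_{n+1}.$$
Since $t_n\perp q_{n+1}$, the assertion follows.

(b) Fix a smooth function $\chi:H\to[0,1]$ with bounded first and second derivatives, equal to $1$ for $\|t\|\le1/4$ and to $0$ for $\|t\|\ge1/2$. There is $C_0\ge1$ with the following property. If $\pi$ is a real affine function with $\|\pi'\|\le1$ and $|\pi(z)|\le\rho$, then $\varphi(t)=\pi(t)\chi((t-z)/\rho)$ satisfies
$$\sup\|\varphi'\|\le C_0,\qquad\operatorname{Lip}(\varphi')\le C_0/\rho.\tag{3.4}$$

*Step 1: the error sequence.* Put $\xi_0=\min\{r/2,\sigma_1\}$, $i_0=0$ and $j_0=1$. For $k\ge1$, define
$$\mu_k=\max\{\sigma_{j_{k-1}+1},\,\xi_{i_{k-1}}\},\qquad \xi_k=\frac{\mu_k\,\xi_{k-1}}{6C_0k^2}.$$
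If the first entry attains the maximum, increase $j$ by one. Otherwise increase $i$ by one. Thus $i_k+j_k=k+1$ and $\xi_k\le\xi_{k-1}/4$.

The sequence $\sigma_1,\mu_1,\mu_2,\dots$ is the nonincreasing merge of $(\sigma_j)$ and $(\xi_i)$. Hence $\mu_k\le\sigma_{j_k}$, and $\mu_k\le\xi_l$ for $l<i_k$. Moreover, whenever $i+j=n+1$,
$$\mu_1\cdots\mu_n\ge\sigma_1\cdots\sigma_j\,\xi_0\cdots\xi_{i-1}.$$
For $U_n=\ln(1/\xi_n)$, this gives
$$U_n\le S(j)+\sum_{l<i}U_l+C(n+1)\ln(n+2)\qquad(i+j=n+1).\tag{3.5}$$

*Step 2: the equation.* Fix subspaces $E_1\subset E_2\subset\cdots$ of $H$ with $\dim E_j=j$. Let $\Lambda_k$ be the affine hull of the last $j_k$ points, namely $t_{i_k},\dots,t_k$. We construct $\frac12$-Lipschitz maps $K_k:H\to E_{j_k}$ with fixed points $z_k$ such that
$$\operatorname{dist}(z_k,\Lambda_k)\ge\xi_k,\qquad\|z_k-z_{k-1}\|=\xi_k\ \ (k\ge1).\tag{3.6}$$
The answer to the request $t_k$ is $t_k-K_k(t_k)$.

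Begin with a constant map $K_0=z_0\in E_1$ of norm $\xi_0$. Suppose that $t_k$ is requested, with $k\ge1$. Since $\dim\Lambda_k<j_k$, there is $\Delta\in E_{j_k}$ of norm $\xi_k$ orthogonal to the direction space of $\Lambda_k$. One of the points $z_{k-1}\pm\Delta$ has distance at least $\xi_k$ from $\Lambda_k$. Call it $z_k$.

By (3.6), there is an affine function $\pi$ that vanishes on $\Lambda_{k-1}$ and satisfies $\pi(z_{k-1})=\xi_{k-1}$ and $\|\pi'\|\le1$. If $i_{k-1}=0$, put $\varphi=\pi$. Otherwise put
$$\varphi(t)=\pi(t)\,\chi\big((t-z_{k-1})/\rho\big),\qquad\rho=\xi_{i_{k-1}-1}.$$
For $l<i_{k-1}$, relation (3.6) gives
$$\|t_l-z_{k-1}\|\ge\xi_l-\sum_{s>l}\xi_s\ge\xi_l/2\ge\rho/2.$$
So $\varphi$ vanishes at all of $t_0,\dots,t_{k-1}$. Also, $\varphi(z_k)=\pi(z_k)\ge\xi_{k-1}/2$. Define
$$K_k=K_{k-1}+\varphi\,b_k,\qquad b_k=\frac{z_k-K_{k-1}(z_k)}{\varphi(z_k)}\in E_{j_k}.$$
This preserves all earlier answers and makes $z_k$ a fixed point. Furthermore,
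$$\|b_k\|\le\frac{3\xi_k}{\xi_{k-1}}=\frac{\mu_k}{2C_0k^2}.$$
By (3.4), the derivative of the added term has norm at most $\sigma_{j_k}/(2k^2)$. Since $\mu_k\le\rho$ when a cutoff is used, its Lipschitz constant is at most $1/(2k^2)$. As $\sum1/(2k^2)<1$, the map $K_k$ is again $\frac12$-Lipschitz.

The maps $K_k$ converge, uniformly on bounded sets, to a map $K$ with $1$-Lipschitz derivative. The terms with $j_k<j$ have range in a space of dimension less than $j$. Hence
$$s_j(K'(t))\le\sum_{k\ge1:\ j_k\ge j}\frac{\sigma_{j_k}}{2k^2}\le\sigma_j.$$
Thus $G=I-K$ belongs to the class and agrees with all the answers. Its zero $t^*=\lim z_k$ has norm at most $4\xi_0/3\le r$. By (3.6),
$$\|t_k-t^*\|\ge\xi_k/2\quad\text{for all }k.\tag{3.7}$$

*Step 3: the count.* The decay assumption gives $a_j\ge c\ln(j+1)$ for some $c>0$. Taking $i=0$ in (3.5), we obtain $U_l\le C_3S(l+1)$.

Since (1.3) fails, there are $\theta\in(0,1)$ and $c'>0$ such that $a_j\ge c'S(\theta j)$ for infinitely many $j$. Consider only large such $j$. The averages $S(i)/i$ are nondecreasing. We can therefore fix $\theta'\in(0,\theta)$ so that $i=\lfloor\theta'j\rfloor$ satisfies $C_3S(i)\le a_j/4$.

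Put $n=i+j-1$. For these indices $a_j$ is at least a constant multiple of $j$, so $j\ln j=o(ia_j)$. By (3.5),
$$U_n+\ln2\le S(j)+\tfrac14ia_j+O(j\ln j)<S\big(j+\lfloor i/2\rfloor\big).$$
Let $\varepsilon=\exp(-S(j+\lfloor i/2\rfloor))$. Then $n_\sigma(\varepsilon)=j+\lfloor i/2\rfloor$, whereas (3.7) gives $N(\varepsilon)\ge j+i$. The ratio of these two counts tends to $(1+\theta')/(1+\theta'/2)>1$. ∎

Consequently, in infinite dimension and for sequences that decay at least algebraically, nonlinear equations have the same asymptotic local deterministic cost as linear ones if and only if (1.3) holds. For example, the condition holds for $\sigma_j=e^{-j^p}$ with any $p>0$, and fails for $\sigma_j=\exp(-e^{\sqrt j})$.

## 4 Applications

In both examples, $f\in C^2(\mathbb R)$ has bounded first and second derivatives, and the iteration starts sufficiently close to a solution. We assume $\|A^{-1}\|\le M$, uniformly over the discretizations considered.

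### 4.1 Integral equations

On $H=L^2(0,1)$, consider
$$G(t)(s)=t(s)-y(s)-\int_0^1k(s,x)f(t(x))\,dx$$
with a bounded measurable kernel. Taylor's formula gives (1.1) with $L=\frac12\|k\|_\infty\|f''\|_\infty$.

Suppose that $k(\cdot,x)$ extends analytically to a fixed complex neighborhood of $[0,1]$, with a bound uniform in $x$. Polynomial approximation in $s$ gives $s_j(B)\le\kappa q^j$ for some $q<1$. Theorem 3(b) yields accuracy $\varepsilon$ after at most
$$(1+o(1))\sqrt{\frac{2\ln(1/\varepsilon)}{\ln(1/q)}}$$
evaluations, with no inverse operator. The same constants apply to every quadrature discretization with positive weights of sum one, in the weighted Euclidean norm.

In Example 3 of [17] the kernel has rank one. Theorem 4 then gives R-order at least $(1+\sqrt5)/2$ per evaluation on every mesh.

### 4.2 Boundary value problems

Let $\Omega\subset\mathbb R^D$ be a bounded domain with $D\le3$, and consider $-\Delta u+f(u)=y$ with zero boundary values. Take $H=H_0^1(\Omega)$ and $J=-\Delta$, so that
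$$G(u)=u+J^{-1}(f(u)-y).$$
Hölder's inequality and the embedding $H_0^1\subset L^3$ give (1.1).

Let $\iota:H_0^1\to L^2$ be the embedding. Then $B=-\iota^*f'(u^*)\iota$, and
$$s_{2j-1}(B)\le\|f'\|_\infty\, s_j(\iota)^2\le Cj^{-2/D}.$$
These estimates are inherited by every conforming finite element subspace. If $f'\ge0$, one may take $M=1$. By Theorem 3(a),
$$\|u_n-u^*\|_{H_0^1}\le C^n(n!)^{-2/D},$$
where $u_n$ is now the $n$-th iterate and $u^*$ is the solution of the continuous or discrete problem being solved. The constant and the radius of convergence are independent of the mesh, and the stiffness matrix is factored only once.

## 5 Conclusions

Adding one weighted coordinate to each residual turns a nonlinear iteration of Anderson type into an exact linear Krylov process. Near a regular zero with a quadratic remainder, the method attains the optimal reduction factor of the linearization whenever that factor is below one. For compact perturbations of the identity satisfying (1.3), its evaluation count is asymptotically optimal among dimension-independent deterministic guarantees. For singular value bounds that decay at least algebraically, (1.3) is the exact condition under which nonlinearity adds no cost to leading order.

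The results are local and assume exact arithmetic, and the method stores all previous residuals. The lower bounds concern the worst case over the stated class, so a solver that exploits the form of a particular equation may do better. No numerical experiments are reported.

## References

1. D.G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM* 12:547–560, 1965.
2. R.P. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.* 20:327–341, 1973.
3. A.W. Chou. On the optimality of Krylov information. *J. Complexity* 3:26–40, 1987.
4. M. Chupin, M.-S. Dupuy, G. Legendre and É. Séré. Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations. *ESAIM Math. Model. Numer. Anal.* 55:2785–2825, 2021.
5. M.J. Colbrook. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
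6. C. Evans, S. Pollock, L.G. Rebholz and M. Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). *SIAM J. Numer. Anal.* 58:788–810, 2020.
7. A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113:7–63, 1989.
8. A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* 24:684–705, 1987.
9. D.D. Johnson. Modified Broyden's method for accelerating convergence in self-consistent calculations. *Phys. Rev. B* 38:12807–12813, 1988.
10. D.A. Knoll and D.E. Keyes. Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *J. Comput. Phys.* 193:357–397, 2004.
11. D. Lin, H. Ye and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.
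12. I. Moret. A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.* 34:513–516, 1997.
13. A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.
15. J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
16. D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *Math. Program.* 179:47–83, 2020.
17. J.R. Sharma, H. Singh and S. Kumar. Development and analysis of an efficient Jacobian-free method for systems of nonlinear equations. *Math. Model. Anal.* 30(2):254–276, 2025.
18. V. Simoncini and D.B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.* 25:454–477, 2003.
19. A. Toth and C.T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.* 53:805–819, 2015.
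20. J.F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.
21. H.F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.* 49:1715–1735, 2011.
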